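# In Directed Convex-Cost Routing to k Destinations, Beating the Binomial Ratio Is Unique-Games-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the minimum social cost of an atomic network congestion game can be approximated when the agents travel to at most $k$ destinations. Networks are directed, agents are unweighted, and arc costs are non-decreasing and semi-convex. One destination gives a minimum cost flow problem. For games without network structure, Paccagnan and Gairing showed that the best factor is a Poisson ratio. We determine the best factor for every $k$, assuming the Unique Games Conjecture, of which a proof was posted in 2026. It is a binomial ratio, equal to $2-1/k$ for affine costs.

Our main result is the lower bound. It holds in acyclic networks with identical arc costs and, for $k=2$, with just two origin–destination pairs. Letting $k$ grow gives the reduction to networks that Paccagnan and Gairing left open. A deterministic algorithm matches the bound, and so do efficiently computable destination-based taxes at every pure Nash equilibrium. The reduction rests on a dictatorship test enforced by flow conservation alone, and on a recursive layout that lets $k$ such tests share the same arcs.

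## 1 Introduction

In a network congestion game (Rosenthal 1973), each agent picks a path from her origin to her destination, and the cost of an arc grows with the number of its users. The social cost is the sum of the agents' costs. Agents with a common destination form one *commodity*, so minimizing the social cost is an integral multicommodity flow problem with convex costs. It arises in traffic assignment, fleet management and energy-efficient data routing.

Two extremes are understood. With one commodity the problem is solvable exactly (Meyers and Schulz 2012). When actions are arbitrary sets of resources with cost $\ell$, Paccagnan and Gairing (2021) proved that the approximation threshold is

$$\rho_\ell=\sup_{x\in\mathbb N}\frac{\mathbb E_{P\sim \mathrm{Poi}(x)}[P\ell(P)]}{x\ell(x)},$$

and that taxes attain it. Their upper bound applies to networks, and they asked whether their lower bound does too. Between the extremes lies the classical case of a few commodities. Integral two-commodity flow has been known to be NP-hard since Even et al. (1976), but to our knowledge no tight factor was known for convex costs and any fixed $k\ge2$.

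*How well can an efficient planner coordinate $k$ commodities that share a network?*

A simple method is to solve the fractional problem and round each commodity separately. Each commodity then spreads itself as evenly as integrality permits, while different commodities collide at random. We show that nothing better is possible in the worst case:

> *In directed networks with non-decreasing semi-convex costs, and under the Unique Games Conjecture, rounding the commodities independently gives the optimal approximation for every number of commodities.*

### Significance and comparison with existing results

The Poisson threshold turns out to be the limit of a sequence of binomial thresholds, one for each $k$, all of which occur in acyclic networks. The sequence starts at 1 and jumps at once. For quartic costs it is 8.5 with two origin–destination pairs, and it tends to 52.

The reduction of Paccagnan and Gairing does not adapt to this setting. It gives each agent many heavily overlapping actions, whereas two paths to the same destination can exchange their continuations wherever they meet. Known reductions for directed routing, such as that of Chuzhoy et al. (2007), control such exchanges by using a growing number of destinations. We have only $k$.

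### 1.1 Network model and taxation mechanisms

We are given a directed graph and $N$ agents, each of whom selects a simple path between her origin and her destination. Arc $e$ has a cost $\ell_e:\mathbb N\to\mathbb Q_{>0}$, where $\ell_e(x)$ is computable in time polynomial in $x$ and the input size. Put $c_e(x)=x\ell_e(x)$ and $c_e(0)=0$, and interpolate linearly between integers. If $x_e$ agents use arc $e$, the social cost is

$$\mathrm{SC}=\sum_e c_e(x_e).$$

We write $\mathrm{MinSC}_k$ for the problem of minimizing SC when there are at most $k$ distinct destinations. Reversing all arcs gives the same results for $k$ origins.

**Assumption 1.** Each arc cost $\ell$ is non-decreasing and semi-convex, that is, $c(x)=x\ell(x)$ is convex.

*Taxation mechanisms.* Let $x^i_e$ be the number of agents on $e$ with the $i$-th destination. A *destination-based* mechanism computes functions $\tau^i_e:[N]\to\mathbb Q_{\ge0}$ from the instance, and each such agent perceives the cost $\ell_e(x_e)+\tau^i_e(x^i_e)$ on $e$. For $k=1$ these are the usual congestion-dependent taxes. The taxed game has the exact potential

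$$\sum_e\Big(\sum_{z\le x_e}\ell_e(z)+\sum_i\sum_{z\le x_e^i}\tau_e^i(z)\Big),$$

so it has a pure Nash equilibrium. Taxes are not counted in SC.

*Notation.* We write $[n]=\{1,\dots,n\}$, and use $\mathrm{Bin}(k,p)$ for a binomial random variable. A problem is *UG-hard* if Unique Games reduces to it in the sense of Section 2.1.1. Such problems are NP-hard under the Unique Games Conjecture (UGC) of Khot (2002). A proof of the UGC appears in a recent preprint (OpenAI 2026). Our reduction does not depend on that proof.

### 1.2 Our contributions

All results concern the *binomial ratio*

$$\beta_{\ell,k}=\sup_{m\in\mathbb N_0,\ j\in[k]}\frac{\mathbb E\,c\big(m+\mathrm{Bin}(k,j/k)\big)}{c(m+j)}. \tag{1}$$

**Inapproximability for every number of commodities.**

**Theorem 1.** *Let $\ell$ satisfy Assumption 1, let $k\ge2$, and let $1\le\gamma<\beta_{\ell,k}$. Approximating $\mathrm{MinSC}_k$ within $\gamma$ is UG-hard, even in directed acyclic networks in which every arc has cost $\ell$. For $k=2$ this holds with only two origin–destination pairs.*

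If $\beta_{\ell,k}=\infty$, the theorem covers every constant factor.

**Corollary 1.** *Over polynomial costs of degree at most $d$ with non-negative coefficients, the largest value of $\beta_{\ell,k}$ is $\mathbb E[\mathrm{Bin}(k,1/k)^{d+1}]$, attained by $\ell(x)=x^d$. For $d=1$ it equals $2-1/k$.*

| | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|---|---|
| $d=1$ | 1 | 1.5 | 1.67 | 1.8 | 1.9 | 2 |
| $d=2$ | 1 | 2.5 | 3.22 | 3.88 | 4.42 | 5 |
| $d=3$ | 1 | 4.5 | 7 | 9.67 | 12.12 | 15 |
| $d=4$ | 1 | 8.5 | 16.56 | 26.96 | 37.84 | 52 |

**Corollary 2.** *Under Assumption 1, $\beta_{\ell,k}\to\rho_\ell$ as $k\to\infty$. Hence approximating the minimum social cost within any constant $1\le\gamma<\rho_\ell$ is UG-hard in directed acyclic networks with arc cost $\ell$ and a constant number of destinations.*

The proof of Theorem 1 has two parts. The first is a *sampling system*. An agent occupies a point of $\mathbb Z_k^q$, which determines the arcs she crosses, and now and then she may change two coordinates. This lets her control any single coordinate, and so follow a good labeling of a Unique Games instance. It does not let her move a noise-smoothed function with small influences. If there is no good labeling, her route therefore meets the average congestion, wherever the other commodities have gone.

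The second part places $k$ sampling systems on the same arcs. Each commodity works on a much smaller length scale than the previous one. An agent of a later commodity cannot afford to travel far along an earlier commodity's route. An agent of an earlier commodity can take a later commodity's shortcuts, but each one raises a bounded counter, so she can take very few.

**A matching polynomial time algorithm.**

**Theorem 2.** *Under Assumption 1, a deterministic polynomial time algorithm approximates $\mathrm{MinSC}_k$ within $\max_e\beta_{\ell_e,k}$. Here $k$ may be part of the input.*

The algorithm uses only classical tools. Its interest is that Theorem 1 matches it.

**Taxes that attain the threshold.**

**Theorem 3.** *Under Assumption 1, destination-based taxes can be computed in polynomial time so that every pure Nash equilibrium costs at most $\max_e\beta_{\ell_e,k}$ times the optimum. If the UGC holds and $\mathsf{NP}\ne\mathsf{coNP}$, no polynomial time destination-based mechanism guarantees a factor below $\beta_{\ell,k}$ at all pure Nash equilibria of games with $k$ destinations and arc cost $\ell$.*

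The restriction to pure equilibria is necessary (Section 3.1).

### 1.3 Related work

**Computational lower bounds.** Meyers and Schulz (2012) classified the complexity of exact social cost minimization, and Brand et al. (2023) studied its parameterized complexity. Paccagnan and Gairing (2021) obtained the tight factor for explicit action sets from the partitioning systems of Feige (1998). Fischer et al. (2023) treated weighted agents. The closest analogue of Theorem 1 concerns cuts: for directed multicut with $k$ pairs, treating the pairs separately is optimal under the UGC (Chekuri and Madan 2017, Lee 2017).

Our decoding of influential coordinates is that of Khot et al. (2007). Measuring a function by its largest change over a neighbourhood is familiar from vertex expansion (Louis et al. 2013).

**Taxation mechanisms.** Taxes for linear and polynomial atomic games were designed by Caragiannis et al. (2010) and Bilò and Vinci (2019). Fotakis and Spirakis (2008) studied tolls that enforce a given flow in symmetric network games. The passage from hardness to a bound on the price of anarchy in Theorem 3 is due to Roughgarden (2014).

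**Approximation algorithms.** Randomized rounding (Raghavan and Thompson 1987) was applied to convex-cost routing by Andrews et al. (2012). Bampis et al. (2013) and Makarychev and Sviridenko (2018) obtained Bell-number guarantees. These works round each agent independently, whereas Theorem 2 rounds each commodity as a whole.

### 1.4 Roadmap

Section 2 proves Theorem 1 and its corollaries, and Section 3 proves Theorems 2 and 3. The appendix contains the Fourier analysis of the sampling system.

## 2 Hardness of approximation

Fix $\ell,k,\gamma$, and choose $m,j$ for which the ratio in (1) exceeds $\gamma$. Then $j<k$. Put

$$p=j/k,\qquad m_1=m,\quad m_2=\dots=m_k=0,\qquad \theta_i=m_i+p .$$

Let $\eta\le1/2$ be a small positive constant with $1/\eta$ an integer, and let $L=\eta^{-3}$. Constants hidden in $O(\cdot)$ depend only on $\ell,k,m$.

### 2.1 Background tools

#### 2.1.1 Unique Games

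An instance consists of a bipartite multigraph $(V,U,E)$ and a permutation $\pi_g$ of $[q]$ for each edge $g$. A labeling $\mathcal L:V\cup U\to[q]$ satisfies $g=(v,u)$ if $\pi_g(\mathcal L(v))=\mathcal L(u)$. The problem $\mathrm{GapUG}(\eta,\delta,q)$ is to distinguish two cases:

- YES: some labeling satisfies at least a $1-\eta$ fraction of the edges.
- NO: every labeling satisfies at most a $\delta$ fraction.

The UGC states that for all $\eta,\delta>0$ this is NP-hard for some $q$. A problem is UG-hard if, for some $\eta,\delta>0$ and every fixed $q$, $\mathrm{GapUG}(\eta,\delta,q)$ reduces to it in polynomial time.

We may assume that the graph is regular. To see this, replace each vertex by as many copies as its degree. For every edge $(v,u)$, join each copy of $v$ to each copy of $u$ by $\lfloor D/(\deg v\deg u)\rfloor$ edges with the same permutation. Then add arbitrary edges until all degrees equal $D$. Without rounding, the optimal fraction of satisfied edges would be unchanged, as one sees by labeling each vertex like a random copy. Rounding changes it by $O(|E|^2/D)$, so a polynomial $D$ suffices.

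#### 2.1.2 Sampling system

Let $Q=\mathbb Z_k^q$ with the Hamming distance. A permutation $\pi$ of $[q]$ acts on $Q$ by $(\pi t)_{\pi(l)}=t_l$.

**Definition 1.** Fix a regular instance and integers $R,\mu\ge1$. A *slot* is an element $(u,w,\kappa)$ of $\mathcal S=U\times Q\times[\mu]$, and its *type* is $(u,w)$. A *seed* $\omega$ consists of the following independent choices.

- For each $s\in[L]$, a uniform vertex $v_s\in V$ and a uniform shift $z_s\in Q$.
- For each $s\in[L]$ and $r\in[R]$, a uniform edge $g_{s,r}=(v_s,u_{s,r})$ at $v_s$, a uniform $\kappa_{s,r}\in[\mu]$, and a noise vector $\nu_{s,r}\in Q$. Each coordinate of $\nu_{s,r}$ is independently $0$ with probability $1-\eta$ and uniform otherwise.

Listing seeds with multiplicity, we regard $\omega$ as uniform on a set $\Omega$. For fixed $k,\eta,q,R$, the size of $\Omega$ is polynomial in $|E|$ and $\mu$. A *state* is a pair $(\omega,t)\in\Omega\times Q$, and its *probes* are the slots

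$$P_{s,r}(\omega,t)=\big(u_{s,r},\ \pi_{g_{s,r}}(t+z_s+\nu_{s,r}),\ \kappa_{s,r}\big).$$

A *walk* is a sequence of states $(\omega,t_1),\dots,(\omega,t_L)$ with a common seed and $\mathrm{dist}(t_s,t_{s+1})\le2$.

**Proposition 1.** *There are $\delta=\delta(k,\eta)>0$ and $R=R(k,\eta,q)$ such that the following hold for every $\mu$.*

**S1.** *For each $(s,r)$, the probe $P_{s,r}$ of a uniform state is uniform on $\mathcal S$.*

**S2.** *Suppose $\mathcal L$ satisfies at least a $1-\eta$ fraction of the edges. For each $(s,r)$ and all but a $2\eta$ fraction of the states, the type $(u,w)$ of $P_{s,r}(\omega,t)$ satisfies $w_{\mathcal L(u)}=(t+z_s)_{\mathcal L(v_s)}$.*

**S3.** *In a NO instance, let $h_{s,r}:\mathcal S\to[0,1]$ be arbitrary functions with overall mean $\bar h$. Then at most a $3\eta$ fraction of the states can be declared bad so that every walk containing a state that is not bad satisfies*

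$$\frac1{LR}\sum_{s,r}h_{s,r}\big(P_{s,r}(\omega,t_s)\big)\ge\bar h-3\eta .$$

The proof is in the appendix. We fix these values of $\delta$ and $R$.

### 2.2 Reduction

We first build a network whose arcs have lengths $|e|\ge0$, where an arc with load $x$ contributes $|e|c(x)$ to the cost. The lengths are removed at the end.

Put $n_{k+1}=1$ and $n_i=LRn_{i+1}/\eta$ for $i\in[k]$. A *chain of level $i$* is a family of node-disjoint arcs of equal length, arranged in *cells* $a=1,\dots,n_i$. Each cell has one arc for each slot, with a multiplicity $\mu$ that depends only on $i$.

We begin with a single chain of level 1, with $\mu=1$ and total length 1, and with destinations $d_1,\dots,d_k$. The following three steps install commodity $i$ on a chain of level $i\le k$.

*Step 1: subdivide.* Split the cells into $n_{i+1}/\eta$ *stages* of $LR$ consecutive cells. Number the cells of each stage lexicographically by $(s,r)\in[L]\times[R]$.

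For each cell $a$, *track* $b\in[n_{i+1}]$ and state $(\omega,t)$, create a *block*. A block is a directed path consisting of $n_i/\eta$ *pieces* of length $\lambda$, each preceded by an arc of length 0, followed by one *spacer* of length $n_i\lambda$.

If cell $a$ has number $(s,r)$, assign the block to the arc of cell $a$ in slot $P_{s,r}(\omega,t)$. Replace each arc by the concatenation of its blocks, in any order. By S1 all arcs receive equally many blocks, so we can choose $\lambda$ to preserve their lengths.

We call pieces and spacers *segments*. Spacers make up less than an $\eta$ fraction of the length. Let $\Lambda$ be the number of pieces in one cell.

*Step 2: connect.* Consider a piece with data $(a,b,\omega,t)$ and a piece with data $(a+1,b,\omega',t')$. Add a *connector* of length 0 from the head of the first to the tail of the second in each of these cases:

- the two cells have the same stage and the same $s$, and $(\omega',t')=(\omega,t)$;
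- they have the same stage and different $s$, with $\omega'=\omega$ and $\mathrm{dist}(t,t')\le2$;
- they lie in different stages.

Add a new origin with connectors to the tails of all pieces in cell 1. Add connectors from the heads of all pieces in cell $n_i$ to $d_i$. Place $\theta_i\Lambda$ agents at this origin, with destination $d_i$. This number is an integer because $k$ divides $\Lambda$.

*Step 3: recurse along diagonals.* For each *offset* $o\in\{0,\dots,n_i-n_{i+1}\}$, form a *child* chain of level $i+1$. Its $b$-th cell consists of all pieces in cell $o+b$ on track $b$. A piece inherits the type of the arc containing it. By S1 all types occur equally often in a child cell, so its pieces can be indexed by slots. At most an $\eta$ fraction of the pieces belong to no child. If $i<k$, apply the three steps to every child.

An agent *traverses* an arc or segment if she follows the whole path into which it is eventually subdivided.

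**Lemma 1.** *Fix a chain of level $i\le k$, and consider the connectors created in it or its descendants that are not incident to an origin or destination. Each leads from an inner node of an arc in some cell $a$ to an inner node of an arc in cell $a+1$. Those of level greater than $i$ lead from inside a piece on some track $b$ to inside a piece on track $b+1$.*

*Proof.* Connectors of level $i$ satisfy the first claim by Step 2. By downward induction on $i$, a deeper connector leads from cell $b$ to cell $b+1$ of one child, between inner nodes of that child's arcs. By Step 3 it leads from cell $o+b$ and track $b$ to cell $o+b+1$ and track $b+1$. ∎

Origins have no incoming arcs and destinations have no outgoing arcs. Lemma 1 for $i=1$ therefore shows that the network is acyclic. Each level increases the size polynomially, and $k$ is fixed, so the construction takes polynomial time.

*Removing the lengths.* All lengths are multiples of the length of a level-$k$ piece, whose reciprocal is a polynomially bounded integer. Let $H$ be the least multiple of this integer that is at least $1/\eta$ times the number of arcs of length 0. Replace each arc of positive length by a path of $H|e|$ ordinary arcs, and each arc of length 0 by one ordinary arc.

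For every routing, $\mathrm{SC}/H$ is at least the cost measured with lengths. If all loads are at most $m+k$, it exceeds that cost by at most $\eta c(m+k)$.

### 2.3 Proof of the result

We show that the minimum cost, measured with lengths, is

- at most $c(m+j)+O(\eta)$ for a YES instance (*completeness*);
- at least $\mathbb E\,c(m+\mathrm{Bin}(k,p))-O(\eta)$ for a NO instance (*soundness*).

For small $\eta$ the ratio of these bounds exceeds $\gamma$, also after the lengths are removed. This gives the first statement of Theorem 1.

#### 2.3.1 Completeness

Let $\mathcal L$ satisfy at least a $1-\eta$ fraction of the edges. Put $I_i=\{i+1,\dots,i+j\}\subset\mathbb Z_k$, so that each residue lies in exactly $j$ of the sets $I_1,\dots,I_k$. In a cell numbered $(s,r)$ of a level-$i$ chain, call a state and its pieces *active* if

$$(t+z_s)_{\mathcal L(v_s)}\in I_i .$$

Between consecutive cells there is a bijection of the states that is allowed by Step 2 and preserves activity.

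- If the stage and $s$ are unchanged, take the identity.
- If $s$ increases, fix $\omega$ and all coordinates of $t$ outside $\{\mathcal L(v_s),\mathcal L(v_{s+1})\}$. Exactly a $p$ fraction of the remaining choices is active in either cell, and any two choices are within distance 2. Permute them accordingly.
- Between stages every transition is allowed, and a $p$ fraction of the states is active on either side.

The pieces therefore split into $\Lambda$ origin–destination paths that use only pieces and level-$i$ connectors. Of these, $p\Lambda$ are entirely active and the rest are entirely inactive. Send $m_i+1$ agents along each active path and $m_i$ along each inactive one. Doing this in every chain routes all agents, with all loads at most $m+k$.

Call a level-$i$ piece of type $(u,w)$ *faithful* if it is active exactly when $w_{\mathcal L(u)}\in I_i$. By S2, all but a $2\eta$ fraction of the pieces are faithful. At every level, discard the spacers, the pieces in no child and the unfaithful pieces. This discards a total length of at most $4k\eta$.

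Each remaining point lies in one faithful piece of every level, and these pieces have the same type. Its load is $m+|\{i:w_{\mathcal L(u)}\in I_i\}|=m+j$. The cost is thus at most $c(m+j)+4k\eta\,c(m+k)$.

#### 2.3.2 Soundness

Assume a NO instance. Let $\tilde c$ agree with $c$ on $[0,m+k]$ and continue linearly with slope $M=c(m+k)-c(m+k-1)>0$. By convexity, $\tilde c\le c$.

Put $\psi_{k+1}=\tilde c$. For $i\le k$, define $\psi_i(y)=\psi_{i+1}(y+\theta_i)$ at integers $y\ge0$, and interpolate linearly. At integers,

$$\psi_i(y)=(1-p)\psi_{i+1}(y+m_i)+p\,\psi_{i+1}(y+m_i+1).$$

Thus every $\psi_i$ is convex with slopes in $[0,M]$. There is also a constant $C=O(1)$ such that

$$|\psi_i(y)-My|\le C\quad\text{for all }i\text{ and }y\ge0,\qquad\text{and}\qquad \psi_1(0)=\mathbb E\,c(m+\mathrm{Bin}(k,p)). \tag{2}$$

For a chain $\mathcal C$, write $|\mathcal C|$ for its total length and $e(f)$ for the arc containing a segment $f$. The next lemma applies to all paths of the final network, including those that use other commodities' connectors.

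**Lemma 2.** *Let $\mathcal C$ have level $i\le k$, and give its arcs prices $h_e\in[0,M]$ with mean $\bar h$. There is a set of expensive segments, of total length at most $4\eta|\mathcal C|$, with the following property. Charge $M|f|$ for traversing an expensive segment $f$, and $h_{e(f)}|f|$ for traversing any other. Then every path from the origin of $\mathcal C$ to $d_i$ is charged at least $n_i\lambda(\bar h-5\eta M)$.*

*Proof.* Apply S3 in each stage to the prices divided by $M$. Declare a piece expensive if its state is bad in its stage, and declare all spacers of $\mathcal C$ expensive. The length bound follows.

A path that uses a spacer of $\mathcal C$ is charged at least $n_i\lambda M$, which suffices. Consider a path that uses none. It can leave a block only through a connector of level at least $i$, since connectors of lower level are not attached to inner nodes of the arcs of $\mathcal C$. It cannot visit another destination.

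Call the use of a connector of level greater than $i$ a *hop*. By Lemma 1, the path visits the cells $1,\dots,n_i$ in order. Its track increases at each hop and is otherwise constant, so it makes fewer than $n_{i+1}$ hops. Each hop touches at most two of the $n_{i+1}/\eta$ stages. Hence all but a $2\eta$ fraction of the stages are untouched.

In each cell of an untouched stage, the path enters a block at the tail of a piece and leaves the same block at the head of a piece. So it traverses at least one piece there. By Step 2, the states of these blocks form a walk.

If all these states are bad, the charge in the stage is at least $LR\lambda M$. Otherwise, by S3, it is at least $LR\lambda(\bar h'-3\eta M)$, where $\bar h'$ is the mean price in the stage. The latter bound thus holds in both cases. Summing it over the untouched stages proves the claim. ∎

**Lemma 3.** *Let $\mathcal C$ have level $i\le k$, and let $y_e\in\mathbb N_0$ be given for its arcs. Take any $\theta\Lambda$ paths from its origin to $d_i$, where $\theta\ge0$, and let $x_f$ of them traverse segment $f$. Then*

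$$\sum_f|f|\,\psi_{i+1}(y_{e(f)}+x_f)\ \ge\ \sum_e|e|\,\psi_{i+1}(y_e+\theta)-O(\eta)(1+\theta)|\mathcal C| .$$

*Proof.* Write $\psi=\psi_{i+1}$. Let $h_e$ be the right derivative of $\psi$ at $y_e+\theta$, and apply Lemma 2 to these prices. Convexity gives

$$\psi(y_e+x)\ge\psi(y_e+\theta)-\theta h_e+h_ex .$$

On expensive segments we use instead the following consequence of (2):

$$\psi(y_e+x)\ge\psi(y_e+\theta)-\theta h_e+Mx-(M\theta+2C).$$

Multiply by $|f|$ and sum over the segments. The terms $-\theta h_e$ add up to $-\theta\bar h|\mathcal C|$. The terms linear in $x_f$ add up to the total charge of the paths, which is at least $\theta\Lambda n_i\lambda(\bar h-5\eta M)$.

Now $\Lambda n_i\lambda$ is the total length of the pieces, so it lies between $(1-\eta)|\mathcal C|$ and $|\mathcal C|$. The total charge is therefore at least $\theta|\mathcal C|(\bar h-6\eta M)$. The terms in $\bar h$ cancel, and the remaining loss is at most $\big(6\eta M\theta+4\eta(M\theta+2C)\big)|\mathcal C|$. ∎

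Fix any routing. For an arc $e$ of a level-$i$ chain, let $y_e$ count the agents of commodities $1,\dots,i-1$ that traverse $e$. Let $\mathrm{cost}(\mathcal C)$ be the cost incurred on the subdivided arcs of $\mathcal C$. We show by downward induction on $i$ that

$$\mathrm{cost}(\mathcal C)\ge\sum_{e\in\mathcal C}|e|\,\psi_i(y_e)-O(\eta)|\mathcal C| . \tag{3}$$

For $i=k+1$ this follows from $c\ge\tilde c$.

For $i\le k$, let $x_f$ count the agents from the origin of $\mathcal C$ that traverse segment $f$. At least $y_{e(f)}+x_f$ agents of commodities $1,\dots,i$ traverse $f$. Apply the induction hypothesis to each child, using that $\psi_{i+1}$ is non-decreasing.

The segments in no child have total length at most $2\eta|\mathcal C|$. By (2), each of them costs at least $\tilde c(y_{e(f)}+x_f)\ge\psi_{i+1}(y_{e(f)}+x_f)-2C$ per unit length. Consequently,

$$\mathrm{cost}(\mathcal C)\ge\sum_f|f|\,\psi_{i+1}(y_{e(f)}+x_f)-O(\eta)|\mathcal C| .$$

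Lemma 3 with $\theta=\theta_i$ now gives (3). There are only $k$ induction steps, so the error remains $O(\eta)$.

On the level-1 chain, all $y_e$ vanish and the total length is 1. By (2) and (3), the routing costs at least $\mathbb E\,c(m+\mathrm{Bin}(k,p))-O(\eta)$.

#### 2.3.3 Two origin–destination pairs

Let $k=2$, so that $p=1/2$. Commodity 1 already has a single origin. Merge all origins of commodity 2, and delete the spacers of level 1. The network remains acyclic, and the completeness routing remains available.

For soundness, the new issue is that commodity 2 may spread unevenly over the children of the level-1 chain. Suppose that $\theta^o\Lambda_2$ of its agents start in the child with offset $o$, where $\Lambda_i$ is the value of $\Lambda$ at level $i$. The mean of $\theta^o$ is $1/2$. By Lemma 3, the cost per unit length in child $o$ is at least

$$\operatorname{avg}_e\tilde c(y_e+\theta^o)-O(\eta)(1+\theta^o),$$

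where $e$ ranges over the $\Lambda_1$ arcs of the child.

Let $\chi_o$ be the linear interpolation of $y\mapsto\tilde c(y+\theta^o)$ between integers. It is convex with slopes in $[0,M]$. Writing $\bar y_o$ for the mean of $y_e$ in the child, Jensen's inequality gives

$$\operatorname{avg}_e\tilde c(y_e+\theta^o)\ge\chi_o(\bar y_o)\ge\chi_o(\theta_1)-M(\theta_1-\bar y_o)^+ .$$

Along a path of commodity 1, the difference $a-b$ between cell and track starts at most at 0 and ends at least at $n_1-n_2$. It increases by one at each level-1 connector between cells, and it is unchanged by a hop. The path therefore visits every offset, and it traverses an arc of the corresponding child unless it hops there.

The path hops at fewer than $n_2$ offsets, which is at most an $\eta$ fraction of them. As there are $\theta_1\Lambda_1$ such paths, the mean of $(\theta_1-\bar y_o)^+$ is at most $\eta\theta_1$.

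Finally,

$$\chi_o(\theta_1)=\tfrac12\tilde c(m+\theta^o)+\tfrac12\tilde c(m+1+\theta^o)$$

is convex in $\theta^o$. Its mean is therefore at least its value at $\theta^o=1/2$, which is $\psi_1(0)$. The children have equal lengths, adding up to at least $1-2\eta$. The cost is again at least $\psi_1(0)-O(\eta)$, which completes the proof of Theorem 1. ∎

### 2.4 Hardness factor for polynomial costs and for many commodities

*Proof of Corollary 1.* Throw $k$ balls independently and uniformly into $k$ bins, and let $B_1,\dots,B_k$ be the bin loads. Each has law $\mathrm{Bin}(k,1/k)$, and $B_1+\dots+B_j$ has law $\mathrm{Bin}(k,j/k)$. For $1\le r\le d+1$, convexity gives

$$\mathbb E\Big(\frac{m+B_1+\dots+B_j}{m+j}\Big)^{r}\le\frac{m+j\,\mathbb E B_1^r}{m+j}\le\mathbb E B_1^{d+1}.$$

The last step uses $1\le\mathbb EB_1^r\le\mathbb EB_1^{d+1}$. The bound passes to non-negative combinations of monomials. Equality holds for $c(x)=x^{d+1}$, $m=0$ and $j=1$. ∎

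*Proof of Corollary 2.* The constant $m$ and each Bernoulli variable are dominated in the convex order by Poisson variables with the same means. This order is preserved by independent sums, so $\beta_{\ell,k}\le\rho_\ell$.

For fixed $j$, $\mathrm{Bin}(k,j/k)$ converges in law to $\mathrm{Poi}(j)$. Taking $m=0$ and applying Fatou's lemma gives $\liminf_k\beta_{\ell,k}\ge\rho_\ell$. The hardness statement follows from Theorem 1. ∎

## 3 Rounding and taxes achieve the binomial ratio

*Proof of Theorem 2.* A flow of commodity $i$ has one unit of supply at the origin of each of its $N_i$ agents and a demand of $N_i$ at $d_i$. We bound it by $N_i$ on every arc. By linear programming, find fractional flows $y^1,\dots,y^k$ that minimize $\sum_ec_e(\sum_iy^i_e)$. The minimum is at most the optimal social cost.

Let $X^i_e\in\{\lfloor y_e^i\rfloor,\lceil y_e^i\rceil\}$ be independent with means $y^i_e$, and put

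$$\Gamma(y)=\sum_e\mathbb E\,c_e\Big(\sum_iX^i_e\Big).$$

Fix an arc. Let $m=\sum_i\lfloor y^i_e\rfloor$, and let $p$ be the mean of the $k$ fractional parts. Hoeffding (1956) showed that, among sums of $k$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. So the arc contributes at most $\mathbb E\,c_e(m+\mathrm{Bin}(k,p))$.

This expression is convex in $p$, because its second derivative is $k(k-1)$ times an average of second differences of $c_e$. By (1), it is at most $\beta_{\ell_e,k}\,c_e(m+kp)$ whenever $kp$ is an integer. The latter function is linear between such values of $p$, so the bound holds for all $p$. Hence $\Gamma(y)$ is at most $\max_e\beta_{\ell_e,k}$ times the optimum.

Now treat $i=1,\dots,k$ in turn. The flows of commodity $i$ between $\lfloor y^i\rfloor$ and $\lceil y^i\rceil$ form an integral polytope. With the other flows fixed, $\Gamma$ is affine on this polytope, and its coefficients can be computed by dynamic programming. A minimum cost flow computation therefore replaces $y^i$ by an integral flow without increasing $\Gamma$.

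After $k$ steps, $\Gamma$ is the cost of the resulting integral flows. Cancel the cycles of each flow, which only lowers loads, and decompose the flows into paths. ∎

*Proof of Theorem 3.* Let $\hat x^i$ be the acyclic flows just computed. Let $n$ be the number of nodes, and put $K=1+\sum_e\ell_e(N)$. For each $i$, choose ranks $\mathrm{rk}_i(u)\in[n]$ that strictly decrease along the support of $\hat x^i$. For $e=(u,u')$, set

$$\tau^i_e(z)=\begin{cases}K2^{n+1}&\text{if }\hat x^i_e=0,\\ 0&\text{if }1\le z\le\hat x^i_e,\\ K2^{\mathrm{rk}_i(u)}&\text{if }z>\hat x^i_e>0.\end{cases}$$

Every path has untaxed cost less than $K$. From each node $u$ of the support, some path within the support reaches $d_i$, and its taxes total at most $K(2^{\mathrm{rk}_i(u)+1}-2)$. Hence, at a pure Nash equilibrium $x$, commodity $i$ stays within the support.

Suppose $x^i\ne\hat x^i$, and let $u$ be a node of highest rank with an outgoing arc on which they differ. The two flows agree on the arcs entering $u$. So $u$ has outgoing arcs $e$ and $e'$ with $x^i_e>\hat x^i_e$ and $x^i_{e'}<\hat x^i_{e'}$.

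An agent of commodity $i$ on $e$ can keep her path up to $u$, take $e'$ free of tax, and continue within the support. Her taxes from $u$ onward fall from at least $K2^{\mathrm{rk}_i(u)}$ to at most $K(2^{\mathrm{rk}_i(u)}-2)$. This is a strict improvement, a contradiction. Thus $x^i=\hat x^i$ for all $i$, and the first claim follows from Theorem 2.

The second claim is trivial for $k=1$. For $k\ge2$, suppose a mechanism guarantees $\gamma<\beta_{\ell,k}$. Section 2 produces a game and a number $A$ such that the optimum is at most $A$ for YES instances and exceeds $\gamma A$ for NO instances.

The taxed game then has a pure Nash equilibrium of cost greater than $\gamma A$ exactly in the NO case. Such an equilibrium can be verified by shortest path computations. Under the UGC, this gives $\mathsf{NP}=\mathsf{coNP}$. ∎

### 3.1 Comparison with existing approximations

Since $\beta_{\ell,k}\le\rho_\ell$, Theorem 2 is never worse than the Poisson guarantee, and it can be much better. For $\ell(x)=2^x$ we have $\rho_\ell=\infty$, while $\beta_{\ell,k}\le\sup_{x\in\mathbb N}c(x+k)/c(x)<\infty$.

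The taxes of Paccagnan and Gairing have two advantages over ours: they ignore destinations, and their guarantee extends to coarse correlated equilibria. No such extension is possible for the binomial ratio. For identical agents on parallel links of cost $x^d$, which is a single commodity, no intervention that treats identical agents alike brings the mixed price of anarchy below the Bell number $\rho_\ell$ (Fischer et al. 2023, Theorem 1 and its proof).

## 4 Discussion and Conclusions

Under the UGC and Assumption 1, the binomial ratio is the exact approximation threshold for directed routing of unweighted agents to $k$ destinations. Flow structure lets a planner remove all avoidable collisions within a commodity. In the worst case, it gives no advantage over independent rounding between commodities.

Several questions remain.

- For $k\ge3$ our instances have many origins. We do not know whether $k$ origin–destination pairs admit a better factor.
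- The layout relies on the direction of the arcs, so it does not settle undirected networks with a fixed number of commodities.
- For $k\ge2$, we do not know whether taxes that ignore destinations can attain $\beta_{\ell,k}$ at all pure equilibria.

## A Appendix: Additional material for Section 2

### A.1 Smoothed functions with small influences are locally flat

Give $Q=\mathbb Z_k^q$ the uniform measure. Index its characters by $\chi\in\mathbb Z_k^q$, and let $|\chi|$ be the size of the support of $\chi$. The noise operator $T_\sigma$ multiplies the Fourier coefficient $\hat f(\chi)$ by $\sigma^{|\chi|}$. In particular, $T_{1-\eta}f(t)=\mathbb E f(t+\nu)$ for the noise vector $\nu$ of Definition 1. The influence of coordinate $l$ is

$$\mathrm{Inf}_l(f)=\sum_{\chi:\chi_l\ne0}|\hat f(\chi)|^2 .$$

Put $\sigma=\sqrt{1-\eta}$. The General Hypercontractivity Theorem (O'Donnell 2014, Chapter 10) states that $\|T_\sigma f\|_\alpha\le\|f\|_2$ whenever $\alpha>2$ and $\sigma\le(\alpha-1)^{-1/2}k^{1/\alpha-1/2}$. The last expression tends to 1 as $\alpha\to2$, so we can fix such an $\alpha$ depending only on $k$ and $\eta$.

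Call a function $F$ *flat at $t$* if $|F(t')-F(t)|\le\eta$ for all $t'$ within distance $2L$ of $t$.

**Lemma 4.** *For each $\xi>0$ there is $\iota=\iota(k,\eta,\xi)>0$, independent of $q$, with the following property. If $f:Q\to[0,1]$ has $\mathrm{Inf}_l(T_\sigma f)\le\iota$ for all $l$, then $T_{1-\eta}f$ is flat at all but a $\xi$ fraction of the points.*

*Proof.* Let $D=2L$, $G=T_\sigma f$ and $F=T_\sigma G=T_{1-\eta}f$. For $y\in Q$ with $1\le|y|\le D$, let $\Delta_y$ be the product, over $l\in\operatorname{supp}y$, of the difference operators that shift coordinate $l$ by $y_l$.

The operator $\Delta_y$ commutes with $T_\sigma$. Its Fourier multiplier has modulus at most $2^D$ and vanishes unless $\operatorname{supp}y\subseteq\operatorname{supp}\chi$. At most $(k|\chi|)^D$ vectors $y$ satisfy this inclusion. Therefore

$$\|\Delta_yG\|_2^2\le4^D\iota,\qquad \sum_y\|\Delta_yG\|_2^2\le C_0:=4^D\sup_{n\ge1}(kn)^D\sigma^{2n}<\infty .$$

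Hypercontractivity gives

$$\sum_y\mathbb E|\Delta_yF|^\alpha\le\sum_y\|\Delta_yG\|_2^\alpha\le C_0(4^D\iota)^{\alpha/2-1}.$$

The difference $F(t+y)-F(t)$ is the sum of $\Delta_{y'}F(t)$ over the fewer than $2^D$ non-zero restrictions $y'$ of $y$. If $F$ is not flat at $t$, some $|\Delta_{y'}F(t)|$ therefore exceeds $\eta2^{-D}$.

By Markov's inequality, this happens with probability at most $(2^D/\eta)^\alpha C_0(4^D\iota)^{\alpha/2-1}$. This is at most $\xi$ for small enough $\iota$. ∎

### A.2 Proof of Proposition 1

*S1.* By regularity, $g_{s,r}$ is a uniform edge and $u_{s,r}$ is uniform in $U$. The index $\kappa_{s,r}$ is uniform and independent of it. For each fixed seed, the middle entry of the probe is a bijective function of $t$, so it is uniform too.

*S2.* The stated equality holds if $g_{s,r}$ is satisfied and $\nu_{s,r}$ vanishes at $\mathcal L(v_s)$. Each condition fails with probability at most $\eta$.

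*S3.* Put $\xi=\eta/(2L)$, and take $\iota$ from Lemma 4. Set

$$C_1=\sup_{n\ge1}n\sigma^{2n},\qquad \delta=\frac{\xi\iota^2}{4C_1},$$

and choose $R$ so that $2Lk^qe^{-2\eta^2R}\le\eta$. Define

$$\varphi_{s,u}(w)=\operatorname{avg}_{r,\kappa}h_{s,r}(u,w,\kappa),\qquad f_{s,v}(t)=\operatorname{avg}_{g=(v,u)}\varphi_{s,u}(\pi_gt),$$

$$F_s(\omega,t)=(T_{1-\eta}f_{s,v_s})(t+z_s).$$

Fix $s$, and call $v$ *influential* if $\mathrm{Inf}_l(T_\sigma f_{s,v})>\iota$ for some $l$. We claim that at most a $\xi$ fraction of $V$ is influential.

Label each influential $v$ by such an $l$. Influences are convex functionals and are at most 1 here. So at least an $\iota/2$ fraction of the edges $g=(v,u)$ at $v$ have $\mathrm{Inf}_{\pi_g(l)}(T_\sigma\varphi_{s,u})\ge\iota/2$.

The influences of $T_\sigma\varphi_{s,u}$ sum to at most $C_1$, so at most $2C_1/\iota$ of them are this large. Label $u$ by a uniformly random such coordinate, if there is one. In expectation, this satisfies at least an $\iota^2/(4C_1)$ fraction of the edges at each influential vertex. In a NO instance, the influential fraction is thus at most $4C_1\delta/\iota^2=\xi$.

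Declare a state $(\omega,t)$ bad if any of the following conditions fails.

1. For all $s\in[L]$ and $t'\in Q$, the average $\frac1R\sum_rh_{s,r}(P_{s,r}(\omega,t'))$ is within $\eta$ of $F_s(\omega,t')$.
2. For all $s\in[L]$, the function $F_s(\omega,\cdot)$ is flat at $t$.
3. $\frac1L\sum_sF_s(\omega,t)\ge\bar h-\eta$.

Given $v_s$ and $z_s$, the $R$ terms in condition 1 are independent, and their average has mean $F_s(\omega,t')$. By Hoeffding's inequality and a union bound, condition 1 fails with probability at most $\eta$.

By the claim and Lemma 4, condition 2 fails with probability at most $2\xi L=\eta$.

For fixed $t$, the $L$ terms in condition 3 are independent and lie in $[0,1]$. By regularity, their average has mean $\bar h$. By Chebyshev's inequality, condition 3 fails with probability at most $1/(L\eta^2)=\eta$. Hence at most a $3\eta$ fraction of the states is bad.

Finally, let a walk contain a state $(\omega,t)$ that is not bad. All its points $t_s$ are within distance $2L$ of $t$. Conditions 1, 2 and 3, in that order, give

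$$\frac1{LR}\sum_{s,r}h_{s,r}\big(P_{s,r}(\omega,t_s)\big)\ \ge\ \frac1L\sum_sF_s(\omega,t_s)-\eta\ \ge\ \frac1L\sum_sF_s(\omega,t)-2\eta\ \ge\ \bar h-3\eta .\qquad\blacksquare$$
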